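\documentclass[12pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bs}{\boldsymbol}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\Chat}{\widehat{\boldsymbol{C}}_{N}}
\newcommand{\mbar}{\bar{\boldsymbol{m}}_{N}}
\newcommand{\mun}{\boldsymbol{\mu}_{N}}
\newcommand{\Ws}{\boldsymbol{W}^{\star}_{N}}
\newcommand{\vs}{\boldsymbol{\vartheta}^{\star}_{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pto}{\xrightarrow{p}}

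\begin{document}

\title{A Reweighting Proof of Curvature Calibration for
Moment-Restricted Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uncertainty reported by a quadratic moment quasi-posterior is set by its
weighting matrix. \citet{Tanaka2026a} chooses this matrix by fixed-point
iteration and proves that the iteration contracts at rate $N^{-1/2}$ and that
the resulting quasi-posterior is calibrated to first order. We give a simpler
proof of the whole theorem. All quasi-posteriors with nearly efficient weights
are written as reweightings of one quasi-posterior with a slightly smaller
weight. The density ratios are bounded and Lipschitz in the weight, uniformly
over the parameter space, with constants that are bounded in probability. This
one estimate yields the contraction and carries both the mean expansion and
the Gaussian approximation over to the calibrated weight. No quasi-posterior is
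differentiated, and the moment bounds previously required uniformly over a set
of weights are needed at a single weight.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A model specified through moment conditions can be analyzed with Bayesian tools
by putting a quadratic form in the sample moments in place of the negative log
likelihood \citep{Kim2002,Chernozhukov2003,Yin2009}. The spread of the
resulting quasi-posterior depends on the matrix in that form. In regular
problems it matches the sampling variability of the quasi-posterior mean when
the matrix is $\W_{0}$, the inverse long-run covariance of the moments at the
true parameter.

Since $\W_{0}$ is unknown, \citet{Tanaka2026a} introduced curvature-calibrated
quasi-Bayesian (CCQB) updating. One estimates the moment covariance at a current
center, forms the quasi-posterior weighted by its inverse, and moves the center
to the mean of that distribution. Theorem~2.1 of that paper states that this
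map is a local contraction with modulus $O_{p}(N^{-1/2})$. It also states that
a mean expansion and a Bernstein--von Mises approximation assumed at $\W_{0}$
remain valid at the fixed point, and that the scaled quasi-posterior covariance
converges to the inverse Godambe information.

The difficulty in proving this is to control how the quasi-posterior responds
to its weight, with bounds that survive as $N$ grows. The original proof
differentiates along line segments of weights. It does so once for the mean and
once for the square root of the density, viewed as a curve in $L^{2}$. Both
derivatives are bounded and then integrated along the segment, and the second
bound is converted from Hellinger distance to total variation and from there to
bounded-Lipschitz distance. This route uses absolute continuity of the two
curves, differentiation under the integral sign, and moment bounds that are
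uniform over a convex set of weights.

This paper replaces that argument with a pointwise inequality. We fix a
reference weight $\W_{-}$ slightly below $\W_{0}$. Every weight near $\W_{0}$
exceeds $\W_{-}$ by a definite margin, so its quasi-posterior is the reference
quasi-posterior multiplied by a factor that decays exponentially in the
quadratic criterion. A change of weight alters the exponent by a multiple of
the same criterion, and the decay absorbs this change because $te^{-t}$ is
bounded for $t\geq0$. The density ratio is therefore Lipschitz in the weight,
uniformly in the parameter. Integrating against the parameter gives the
contraction and the mean expansion, and integrating against bounded functions
gives the Gaussian approximation. We recover every conclusion of the original
theorem from conditions that its hypotheses imply.

The argument draws on several earlier ideas. The theorem, its reduction to the
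Banach fixed-point theorem, and the use of truncation for the covariance are
those of \citet{Tanaka2026a}, whose proof is the only earlier one we know of.
Contraction arguments for iterated estimators appear in \citet{Dominitz2005}
and, for the generalized method of moments, in \citet{HansenLee2021}. The
covariance formula for derivatives of posterior expectations, which we avoid,
is a standard tool of sensitivity analysis \citep{Giordano2018}. Limit theory
for posteriors with a data-dependent scalar learning rate is developed by
\citet{Ray2026} and \citet{Tanaka2026b}.

The closest work in technique is the stability theory for Bayesian inverse
problems \citep{Stuart2010,Sprungk2020}. From it we take the separate treatment
of the likelihood and the normalizing constant, and the lower bound on the
latter by Jensen's inequality
\citep[Theorem~5 and Proposition~6]{Sprungk2020}. Those estimates are taken
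relative to the prior, and their constants deteriorate as the posterior
concentrates \citep[Remark~9]{Sprungk2020}. Reweighting a flatter version of
the target is likewise a familiar device in importance sampling; see
\citet{Gramacy2010}, who attribute it to \citet{Jennison1993}. Our contribution
is to combine the two ideas. With a matrix-tempered quasi-posterior in the role
of the prior, the stability estimate holds pointwise with an $O_{p}(1)$
constant, and this suffices for the CCQB theorem.

Section~\ref{sec:method} sets up the problem, describes the reference
quasi-posterior, and states the theorem. Section~\ref{sec:conclusion} gives
closing remarks. The conditions and the complete proof are in
Appendix~\ref{sec:proofs}.

\section{Method}
\label{sec:method}

\subsection{Moment quasi-posteriors and the calibration map}
\label{subsec:setup}

We use the notation of \citet{Tanaka2026a}. A sample $\mathcal{D}_{N}$ of size
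$N$ determines moment functions $\bs{m}_{i}(\bt)\in\mathbb{R}^{K}$,
$i=1,\dots,N$, of a parameter $\bt\in\Theta\subset\mathbb{R}^{J}$, where
$K\geq J$. They have mean zero at the true value $\bt_{0}$, and their average
is $\mbar(\bt)$. Vectors carry the Euclidean norm, matrices carry the spectral
norm, and $\mathbb{S}^{K}$ is the space of symmetric $K\times K$ matrices.
Given a prior density $\pi$ and a positive definite $\W\in\mathbb{S}^{K}$, the
fixed-weight quasi-posterior is
\begin{equation}
\Pi^{\W}(d\bt\mid\mathcal{D}_{N})\propto
\exp\left\{-\frac{N}{2}\mbar(\bt)^{\top}\W\mbar(\bt)\right\}\pi(\bt)\,d\bt.
\label{eq:qp}
\end{equation}
We abbreviate it to $\Pi^{\W}$ and write $\E_{\W}$ and
$\operatorname{Var}_{\W}$ for its expectation and covariance, with the data
held fixed. Its mean is $\mun(\W)=\E_{\W}(\bt)$, and $\mathsf{Q}^{\W}_{N}$ is
the law of $\sqrt{N}\{\bt-\mun(\W)\}$ under $\Pi^{\W}$. Laws on
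$\mathbb{R}^{J}$ are compared by
\[
d_{\mathrm{BL}}(P,Q)=\sup\left\{\left|\int g\,dP-\int g\,dQ\right|:
\norm{g}_{\infty}\leq1,\ \operatorname{Lip}(g)\leq1\right\}.
\]

Let $\bC(\bt)$ be the long-run covariance matrix of the moments, $\Chat(\bt)$
its estimator, and
$\bs{G}_{0}=\E\{\partial\bs{m}_{i}(\bt_{0})/\partial\bt^{\top}\}$. Put
\begin{gather*}
\bC_{0}=\bC(\bt_{0}),\qquad \W_{0}=\bC_{0}^{-1},\qquad
\bs{\xi}_{N}=\sqrt{N}\,\mbar(\bt_{0}),\\
\bs{V}_{0}=(\bs{G}_{0}^{\top}\W_{0}\bs{G}_{0})^{-1},\qquad
\bs{A}_{0}=\bs{V}_{0}\bs{G}_{0}^{\top}\W_{0}.
\end{gather*}
The matrix $\bs{V}_{0}$ is the inverse Godambe information, and
$\bs{A}_{0}\bC_{0}\bs{A}_{0}^{\top}=\bs{V}_{0}$. The estimated weight, the
calibration map, and the ideal CCQB iterates are
\[
\W_{N}(\vt)=\Chat(\vt)^{-1},\qquad
\mathcal{T}_{N}(\vt)=\mun\{\W_{N}(\vt)\},\qquad
\vt^{(s+1)}_{N}=\mathcal{T}_{N}\bigl(\vt^{(s)}_{N}\bigr).
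\]

\subsection{The reference quasi-posterior}
\label{subsec:reference}

For a small constant $\varepsilon>0$, define a reference weight and a
neighborhood of the efficient weight by
\begin{equation}
\W_{-}=\W_{0}-2\varepsilon\bs{I}_{K},\qquad
\mathcal{W}_{\varepsilon}
=\{\W\in\mathbb{S}^{K}:\norm{\W-\W_{0}}\leq\varepsilon\},
\label{eq:reference}
\end{equation}
and write $\E_{-}$ for $\E_{\W_{-}}$. The exponent in \eqref{eq:qp} is linear
in $\W$. Hence, for $\W\in\mathcal{W}_{\varepsilon}$, the density of $\Pi^{\W}$
with respect to $\Pi^{\W_{-}}$ is $r_{\W}=\ell_{\W}/z_{\W}$, where
\begin{equation}
\ell_{\W}(\bt)=\exp\left\{-\frac{N}{2}\mbar(\bt)^{\top}(\W-\W_{-})
\mbar(\bt)\right\},\qquad z_{\W}=\E_{-}(\ell_{\W}).
\label{eq:ratio}
\end{equation}

This choice of reference has two effects. First, the eigenvalues of $\W-\W_{-}$
lie in $[\varepsilon,3\varepsilon]$, so $0<\ell_{\W}\leq1$, and $\ell_{\W}$ is
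small wherever its logarithm is sensitive to $\W$. Second, $\Pi^{\W_{-}}$ is
already concentrated where $N\norm{\mbar(\bt)}^{2}$ is of order one, so
$z_{\W}$ stays away from zero in probability. Lemma~\ref{lem:ratio} makes both
observations quantitative.

\subsection{Large-sample properties}
\label{subsec:theory}

The following result contains all assertions of
\citet[Theorem~2.1]{Tanaka2026a}. Remark~\ref{rem:implication} verifies that
the hypotheses of that theorem imply ours. Iterates that are undefined on an
event of vanishing probability may be given arbitrary values there.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:main}, one can find a nonrandom $\delta>0$, events
$\mathcal{E}_{N}$ with $\Pr(\mathcal{E}_{N})\to1$, and random variables
$\rho_{N}=O_{p}(N^{-1/2})$ with the following properties, where
$\mathcal{B}=\{\vt\in\mathbb{R}^{J}:\norm{\vt-\bt_{0}}\leq\delta\}$.
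\begin{enumerate}
\item[(i)] On $\mathcal{E}_{N}$, the map $\mathcal{T}_{N}$ sends $\mathcal{B}$
into itself and is a contraction there with modulus $\rho_{N}$. It has exactly
one fixed point $\vs$ in $\mathcal{B}$, and the iteration converges to $\vs$
from each point of $\mathcal{B}$.
\end{enumerate}
Set $\Ws=\W_{N}(\vs)$ on $\mathcal{E}_{N}$. Off $\mathcal{E}_{N}$, set
$\Ws=\W_{0}$ and $\vs=\mun(\W_{0})$.
\begin{enumerate}
\item[(ii)] If a possibly random initial center satisfies
$\Pr(\vt^{(0)}_{N}\in\mathcal{B})\to1$, then the iteration converges to $\vs$
with probability tending to one, and
\begin{gather*}
\vt^{(1)}_{N}-\bt_{0}=O_{p}(N^{-1/2}),\qquad
\vt^{(1)}_{N}-\vs=O_{p}(N^{-1/2}),\\
\vt^{(2)}_{N}-\vs=O_{p}(N^{-1}).
\end{gather*}
If also $\vt^{(0)}_{N}\pto\bt_{0}$, then $\vt^{(1)}_{N}-\vs=o_{p}(N^{-1/2})$.

\item[(iii)] We have $\vs-\bt_{0}=O_{p}(N^{-1/2})$, $\Ws\pto\W_{0}$, and
\[
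\sqrt{N}(\vs-\bt_{0})=-\bs{A}_{0}\bs{\xi}_{N}+o_{p}(1).
\]
If $\bs{\xi}_{N}\rightsquigarrow\mathcal{N}(\bs{0}_{K},\bC_{0})$, then
$\sqrt{N}(\vs-\bt_{0})\rightsquigarrow\mathcal{N}(\bs{0}_{J},\bs{V}_{0})$.

\item[(iv)] The law of $\sqrt{N}(\bt-\vs)$ under $\Pi^{\Ws}$ is
$\mathsf{Q}^{\Ws}_{N}$, and
\[
d_{\mathrm{BL}}\bigl\{\mathsf{Q}^{\Ws}_{N},
\mathcal{N}(\bs{0}_{J},\bs{V}_{0})\bigr\}\pto0,\qquad
N\operatorname{Var}_{\Ws}(\bt)\pto\bs{V}_{0}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{subsec:proof} contains the proof.

As in the original theorem, the mean expansion and the Gaussian approximation
at the nonrandom weight $\W_{0}$ are hypotheses. The only other quasi-posterior
whose behavior we restrict is $\Pi^{\W_{-}}$. For the weights visited by the
iteration, existence of the quasi-posterior, moment bounds, and continuity in
the weight all follow from \eqref{eq:ratio}.

The simplification has a cost in the constants. Our Lipschitz constant is
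exponential in a moment of the reference quasi-posterior and applies on
$\mathcal{W}_{\varepsilon}$. The constants in
\citet[Lemma~A.2]{Tanaka2026a} are polynomial in the uniform moment bounds and
apply on the whole convex set where those bounds are assumed. The difference
does not affect Theorem~\ref{thm:main}, which concerns stochastic orders on some
fixed ball, but the original constants may be preferable for numerical bounds
at a given sample size.

\section{Conclusion}
\label{sec:conclusion}

We have derived the CCQB theorem from one bound on a density ratio. Lowering
the efficient weight by a fixed amount produces a quasi-posterior that
dominates all those arising in the local iteration, and relative to it they
depend on the weight in a uniformly Lipschitz way. Separate sensitivity
calculations for the mean and for the law are then unnecessary, as are the
differentiability and uniformity conditions that supported them.

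The argument relies on the quadratic criterion being of order one under the
reference quasi-posterior. This generally fails in a misspecified
overidentified model, which lies outside the scope of both the original theorem
and the present proof.

\begin{thebibliography}{99}

\bibitem[Chernozhukov and Hong(2003)]{Chernozhukov2003}
Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation.
\emph{Journal of Econometrics}, 115(2), 293--346.

\bibitem[Dominitz and Sherman(2005)]{Dominitz2005}
Dominitz, J. and Sherman, R.~P. (2005). Some convergence theory for iterative
estimation procedures with an application to semiparametric estimation.
\emph{Econometric Theory}, 21(4), 838--863.

\bibitem[Giordano et~al.(2018)]{Giordano2018}
Giordano, R., Broderick, T., and Jordan, M.~I. (2018). Covariances, robustness,
and variational Bayes. \emph{Journal of Machine Learning Research}, 19(51),
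1--49.

\bibitem[Gramacy et~al.(2010)]{Gramacy2010}
Gramacy, R., Samworth, R., and King, R. (2010). Importance tempering.
\emph{Statistics and Computing}, 20(1), 1--7.

\bibitem[Hansen and Lee(2021)]{HansenLee2021}
Hansen, B.~E. and Lee, S. (2021). Inference for iterated GMM under
misspecification. \emph{Econometrica}, 89(3), 1419--1447.

\bibitem[Jennison(1993)]{Jennison1993}
Jennison, C. (1993). Discussion on the meeting on the Gibbs sampler and other
Markov chain Monte Carlo methods. \emph{Journal of the Royal Statistical
Society, Series B}, 55(1), 54--56.

\bibitem[Kim(2002)]{Kim2002}
Kim, J.-Y. (2002). Limited information likelihood and Bayesian analysis.
\emph{Journal of Econometrics}, 107(1--2), 175--193.

\bibitem[Ray et~al.(2026)]{Ray2026}
Ray, R., Avella Medina, M., and Rush, C. (2026). Statistical guarantees for
data-driven posterior tempering. arXiv:2601.09122.

\bibitem[Sprungk(2020)]{Sprungk2020}
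Sprungk, B. (2020). On the local Lipschitz stability of Bayesian inverse
problems. \emph{Inverse Problems}, 36(5), 055015. Result numbers refer to
arXiv:1906.07120.

\bibitem[Stuart(2010)]{Stuart2010}
Stuart, A.~M. (2010). Inverse problems: A Bayesian perspective.
\emph{Acta Numerica}, 19, 451--559.

\bibitem[Tanaka(2026a)]{Tanaka2026a}
Tanaka, M. (2026a). Curvature-calibrated quasi-Bayesian updating for
moment-restricted models. arXiv:2608.19634.

\bibitem[Tanaka(2026b)]{Tanaka2026b}
Tanaka, M. (2026b). Learning rate selection for generalized posteriors via
infinitesimal-jackknife variance matching. arXiv:2610.39684.

\bibitem[Yin(2009)]{Yin2009}
Yin, G. (2009). Bayesian generalized method of moments.
\emph{Bayesian Analysis}, 4(2), 191--207.

\end{thebibliography}

\appendix

\part*{Appendix}

\section{Regularity conditions and proofs}
\label{sec:proofs}

We list the conditions, prove the bound on the density ratio, and deduce
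Theorem~\ref{thm:main} from it. No result of \citet{Tanaka2026a} is used.

\subsection{Regularity conditions}
\label{subsec:conditions}

\begin{assumption}
\label{ass:main}
The matrix $\bs{G}_{0}$ has full column rank and $\bC_{0}$ is positive
definite. For some neighborhood $\mathcal{U}\subset\Theta$ of $\bt_{0}$ in
$\mathbb{R}^{J}$ and some $\varepsilon>0$ in \eqref{eq:reference}, we require
the following.
\begin{enumerate}
\item The function $\bC(\cdot)$ is continuous at $\bt_{0}$, the estimator
$\Chat$ is symmetric on $\mathcal{U}$, and
$\sup_{\vt\in\mathcal{U}}\norm{\Chat(\vt)-\bC(\vt)}\pto0$.

\item For some $L_{N}=O_{p}(1)$, with probability tending to one,
$\W_{N}(\cdot)$ exists and is $L_{N}$-Lipschitz on $\mathcal{U}$.

\item We have $\bs{\xi}_{N}=O_{p}(1)$ and
\begin{gather*}
\sqrt{N}\{\mun(\W_{0})-\bt_{0}\}=-\bs{A}_{0}\bs{\xi}_{N}+o_{p}(1),\\
d_{\mathrm{BL}}\bigl\{\mathsf{Q}^{\W_{0}}_{N},
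\mathcal{N}(\bs{0}_{J},\bs{V}_{0})\bigr\}\pto0.
\end{gather*}

\item The matrix $\W_{-}$ is positive definite, $\Pi^{\W_{-}}$ is a probability
distribution with a finite mean, and
\[
N\,\E_{-}\norm{\mbar(\bt)}^{2}=O_{p}(1),\qquad
R_{N}:=N^{2}\,\E_{-}\norm{\bt-\mun(\W_{-})}^{4}=O_{p}(1).
\]

\item The weight $\W_{N}(\vt)$ is measurable in $(\mathcal{D}_{N},\vt)$. The
density and moments of $\Pi^{\W}$ are measurable in $(\mathcal{D}_{N},\W)$ for
$\norm{\W-\W_{0}}\leq2\varepsilon$.
\end{enumerate}
\end{assumption}

\begin{remark}[Relation to the original conditions]
\label{rem:implication}
Assumption~A.1 of \citet{Tanaka2026a} implies Assumption~\ref{ass:main}. Its
items (1)--(3), (5), and (6) contain our requirements on $\bs{G}_{0}$,
$\bC_{0}$, and $\mathcal{U}$, our items (1)--(3), and the measurability of
$\W_{N}$. Its item (4) supplies a set $\mathcal{W}$ of positive definite
matrices, with $\W_{0}$ in its interior, on which the quasi-posteriors and
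their means exist, the measurability in our item (5) holds, and
\[
\sup_{\W\in\mathcal{W}}N^{2}\,\E_{\W}\norm{\mbar(\bt)}^{4}=O_{p}(1),\qquad
\sup_{\W\in\mathcal{W}}N^{2}\,\E_{\W}\norm{\bt-\mun(\W)}^{4}=O_{p}(1).
\]
Take $\varepsilon$ so small that $\mathcal{W}$ contains the closed
$2\varepsilon$-ball around $\W_{0}$. Evaluating both bounds at $\W_{-}$ and
applying the Cauchy--Schwarz inequality to the first gives our item (4).
\end{remark}

\subsection{Sensitivity of the density ratio}
\label{subsec:sensitivity}

Define
\[
q(\bt)=\frac{N}{2}\norm{\mbar(\bt)}^{2},\qquad
M_{N}=\exp\{3\varepsilon\,\E_{-}(q)\}\geq1,\qquad
B_{N}=M_{N}^{2}/\varepsilon.
\]
Both $M_{N}$ and $B_{N}$ are $O_{p}(1)$ by Assumption~\ref{ass:main}(4). The
next statement is deterministic, so the weights and the function $f$ in it may
depend on the data.

\begin{lemma}[Uniform bounds on the density ratio]
\label{lem:ratio}
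Fix a sample with $M_{N}<\infty$. For all
$\W,\W'\in\mathcal{W}_{\varepsilon}$, everywhere on $\Theta$,
\[
r_{\W}\leq M_{N},\qquad |r_{\W}-r_{\W'}|\leq B_{N}\norm{\W-\W'}.
\]
In particular, each scalar or vector function $f$ with
$\E_{-}\norm{f}<\infty$ satisfies
\begin{equation}
\norm{\E_{\W}f-\E_{\W'}f}\leq B_{N}\norm{\W-\W'}\,\E_{-}\norm{f}.
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $\W-\W_{-}$ lie in $[\varepsilon,3\varepsilon]$, so
$e^{-3\varepsilon q}\leq\ell_{\W}\leq e^{-\varepsilon q}\leq1$. Jensen's
inequality gives $z_{\W}\geq1/M_{N}$, and hence $r_{\W}\leq M_{N}$. Since
$|e^{-a}-e^{-b}|\leq|a-b|e^{-\min(a,b)}$ and $te^{-t}\leq1/2$,
\[
|\ell_{\W}-\ell_{\W'}|\leq\norm{\W-\W'}\,q\,e^{-\varepsilon q}
\leq\frac{\norm{\W-\W'}}{2\varepsilon}.
\]
Applying $\E_{-}$ gives the same bound for $|z_{\W}-z_{\W'}|$. Therefore
\[
|r_{\W}-r_{\W'}|
=\frac{|(\ell_{\W}-\ell_{\W'})-r_{\W'}(z_{\W}-z_{\W'})|}{z_{\W}}
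\leq\frac{M_{N}(1+M_{N})}{2\varepsilon}\norm{\W-\W'},
\]
and the coefficient is at most $B_{N}$. Inequality \eqref{eq:key} follows from
$\E_{\W}f-\E_{\W'}f=\E_{-}\{(r_{\W}-r_{\W'})f\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof}

Parts (i)--(iii) come from \eqref{eq:key} with a linear $f$, and part (iv)
from \eqref{eq:key} with a bounded $f$, followed by truncation.

\begin{proof}
\emph{Part (i).}
Taking $f(\bt)=\bt-\mun(\W_{-})$ in \eqref{eq:key} gives, for
$\W,\W'\in\mathcal{W}_{\varepsilon}$,
\begin{equation}
\norm{\mun(\W)-\mun(\W')}\leq\kappa_{N}\norm{\W-\W'},\qquad
\kappa_{N}:=B_{N}R_{N}^{1/4}N^{-1/2}.
\label{eq:mean}
\end{equation}
Set $\rho_{N}=\kappa_{N}L_{N}$ and
$a_{N}=\varepsilon\kappa_{N}+\norm{\mun(\W_{0})-\bt_{0}}$. By
Assumption~\ref{ass:main}(2)--(4), each of $\kappa_{N}$, $\rho_{N}$, and
$a_{N}$ is $O_{p}(N^{-1/2})$.

Matrix inversion is continuous at $\bC_{0}$, so for some $\gamma>0$ every
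symmetric matrix within $2\gamma$ of $\bC_{0}$ has an inverse in
$\mathcal{W}_{\varepsilon}$. Fix $\delta>0$ such that
$\mathcal{B}\subset\mathcal{U}$ and $\norm{\bC(\vt)-\bC_{0}}\leq\gamma$ on
$\mathcal{B}$. Let $\mathcal{E}_{N}$ be the event on which $M_{N}$ and $R_{N}$
are finite, $\W_{N}(\cdot)$ is $L_{N}$-Lipschitz on $\mathcal{U}$, and
\[
\sup_{\vt\in\mathcal{U}}\norm{\Chat(\vt)-\bC(\vt)}\leq\gamma,\qquad
a_{N}\leq\delta,\qquad\rho_{N}<1.
\]
Then $\Pr(\mathcal{E}_{N})\to1$. Its complement affects none of the asymptotic
claims, so we work on $\mathcal{E}_{N}$ from now on. There $\W_{N}$ maps
$\mathcal{B}$ into $\mathcal{W}_{\varepsilon}$, and \eqref{eq:mean} yields
\[
\norm{\mathcal{T}_{N}(\vt)-\bt_{0}}\leq a_{N}\leq\delta,\qquad
\norm{\mathcal{T}_{N}(\vt)-\mathcal{T}_{N}(\vt')}\leq\rho_{N}\norm{\vt-\vt'}
\]
for all $\vt,\vt'\in\mathcal{B}$. The Banach fixed-point theorem proves (i).
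The fixed point is measurable by Assumption~\ref{ass:main}(5), being the limit
of the iterates started at $\bt_{0}$.

\medskip
\emph{Part (ii).}
All values of $\mathcal{T}_{N}$ on $\mathcal{B}$ lie within $a_{N}$ of
$\bt_{0}$. This applies to $\vs$ and, when $\vt^{(0)}_{N}\in\mathcal{B}$, to
$\vt^{(1)}_{N}$. In that case the contraction also gives
\[
\norm{\vt^{(s)}_{N}-\vs}\leq
\rho_{N}^{s}\bigl(\norm{\vt^{(0)}_{N}-\bt_{0}}+a_{N}\bigr),\qquad s\geq1.
\]
The factor in parentheses is at most $2\delta$, and it is $o_{p}(1)$ for a
consistent initial center. This proves (ii).

\medskip
\emph{Part (iii).}
We have just seen that $\norm{\vs-\bt_{0}}\leq a_{N}=O_{p}(N^{-1/2})$. Because
$\Chat(\bt_{0})\pto\bC_{0}$,
\[
\Delta_{N}:=\norm{\Ws-\W_{0}}
\leq L_{N}a_{N}+\norm{\W_{N}(\bt_{0})-\W_{0}}=o_{p}(1).
\]
Since $\vs=\mun(\Ws)$, inequality \eqref{eq:mean} shows that
\[
b_{N}:=\sqrt{N}\,\norm{\vs-\mun(\W_{0})}
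\leq\sqrt{N}\kappa_{N}\Delta_{N}=o_{p}(1).
\]
The expansion in Assumption~\ref{ass:main}(3) thus holds with $\vs$ in place
of $\mun(\W_{0})$. Slutsky's theorem and
$\bs{A}_{0}\bC_{0}\bs{A}_{0}^{\top}=\bs{V}_{0}$ give the normal limit.

\medskip
\emph{Part (iv).}
Let $X_{\star}$, $X_{0}$, and $X_{-}$ denote the function
$\bt\mapsto\sqrt{N}\{\bt-\mun(\W)\}$ for $\W=\Ws$, $\W_{0}$, and $\W_{-}$,
respectively. Then $X_{\star}=\sqrt{N}(\bt-\vs)$ and
$\norm{X_{\star}-X_{0}}=b_{N}$. If $\norm{g}_{\infty}\leq1$ and
$\operatorname{Lip}(g)\leq1$, then \eqref{eq:key} with $f=g(X_{0})$ gives
\begin{align*}
|\E_{\Ws}g(X_{\star})-\E_{\W_{0}}g(X_{0})|
&\leq b_{N}+|\E_{\Ws}g(X_{0})-\E_{\W_{0}}g(X_{0})|\\
&\leq b_{N}+B_{N}\Delta_{N}=o_{p}(1).
\end{align*}
The bound does not depend on $g$, so Assumption~\ref{ass:main}(3) implies
\[
d_{N}:=d_{\mathrm{BL}}\bigl\{\mathsf{Q}^{\Ws}_{N},
\mathcal{N}(\bs{0}_{J},\bs{V}_{0})\bigr\}=o_{p}(1).
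\]

For the covariance, $X_{\star}=X_{-}-\E_{\Ws}X_{-}$ and $r_{\Ws}\leq M_{N}$
give
\[
\E_{\Ws}\norm{X_{\star}}^{4}\leq16\,\E_{\Ws}\norm{X_{-}}^{4}\leq16M_{N}R_{N}.
\]
For a unit vector $\bs{u}$ and $c\geq2$, the function
$\bs{x}\mapsto\min\{(\bs{u}^{\top}\bs{x})^{2},c^{2}\}$ is bounded by $c^{2}$,
has Lipschitz constant $2c\leq c^{2}$, and differs from
$(\bs{u}^{\top}\bs{x})^{2}$ by at most $\norm{\bs{x}}^{4}/c^{2}$. Hence, with
$Z\sim\mathcal{N}(\bs{0}_{J},\bs{V}_{0})$,
\begin{align*}
\norm{N\operatorname{Var}_{\Ws}(\bt)-\bs{V}_{0}}
&=\sup_{\norm{\bs{u}}=1}
\bigl|\E_{\Ws}(\bs{u}^{\top}X_{\star})^{2}-\E(\bs{u}^{\top}Z)^{2}\bigr|\\
&\leq c^{2}d_{N}+c^{-2}\bigl(16M_{N}R_{N}+\E\norm{Z}^{4}\bigr).
\end{align*}
The expression in parentheses is $O_{p}(1)$ and does not depend on $c$.
Letting $N\to\infty$ and then $c\to\infty$ completes the proof.
\end{proof}

\end{document}
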